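# THE PRICE OF OBLIQUENESS: MARGIN RATES OF CYCLIC FORESTS WITH MIDPOINT CUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cyclic forests with midpoint cuts along a basis are minimax optimal for classification over Hölder classes, whichever basis is used. We show that the basis matters once a margin condition is imposed. We work under uniform design on the cube, with smoothness $s$, margin exponent $\gamma$, $0<s\gamma\le1$, and a sufficiently large margin constant. The forest can be tuned to attain the fast rate $n^{-s(1+\gamma)/(2s+d)}$ if and only if its directions are the coordinate axes. Every other basis loses a power of $n$, whatever the depth, ridge parameter and number of trees. For a fixed number of trees in the plane, the best attainable rate is exactly $n^{-s(1+\gamma)/(2s+2+s\gamma\log_32)}$ for every oblique basis. For a fixed number of trees and a generic basis in dimension $d$, the exponent of the known $L_2$-based margin bound is sharp at its prescribed depth up to a relative error of $2^{1-d}$. The cause is a self-similar cascade of undersized cells along the boundary. Fixing the thresholds on a dyadic grid restores the fast rate.

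## 1 INTRODUCTION

The Cyclic Oblique Forest of Anonymous (2027) visits a fixed list of directions in turn and fits a polynomial in every leaf. Suppose that the directions form a basis and that each cell is cut at the midpoint of its projection. The forest then attains the minimax excess risk $n^{-s/(2s+d)}$ over Hölder classes of order $s$. Under a margin condition with exponent $\gamma$, Theorem 3.11 of that paper gives the bound

$$n^{-\frac{2s(1+\gamma)}{(2s+d)(2+\gamma)}}. \tag{1}$$

This is slower than the fast rate $n^{-s(1+\gamma)/(2s+d)}$ of Audibert & Tsybakov (2007). Since (1) comes from an $L_2$ comparison inequality and the design is uniform, one might expect pointwise concentration to close the gap. We show that it does so only for axis-aligned trees.

As an example, cut the unit square along its two diagonal directions. Two cuts leave four right triangles. The next cut divides each triangle into a trapezoid and a triangle with a quarter of the area. One more cut divides the trapezoid into a square and a second quarter triangle. The normalized volume $2^{\text{depth}}\times\text{area}$ is halved in the first small triangle and unchanged in the second. Let $f(\epsilon)$ be the fraction of a triangle on which this quantity is eventually multiplied by at most $\epsilon$. For small $\epsilon$,

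$$f(\epsilon)=\tfrac14f(2\epsilon)+\tfrac14f(\epsilon),\qquad\text{so that}\qquad f(\epsilon)\asymp\epsilon^{\log_23}.$$

The deficit is permanent, because a square is bisected exactly from then on. Thus the boundary creates undersized leaves on a set whose measure does not vanish as the tree grows. An unfavorable distribution can put its low-margin region on that set.

The effect of low-probability regions on fast rates is well understood when they come from the design. Audibert & Tsybakov (2007) obtain the minimax rate $n^{-s(1+\gamma)/(2s+d)}$ under their strong density assumption when $s\gamma\le d$. Without a lower bound on the density, they obtain $n^{-s(1+\gamma)/(2s+d+s\gamma)}$. Kohler & Krzyżak (2007) prove the corresponding upper bounds for cubic partitions and Lipschitz class probabilities. Gadat et al. (2016) and Csáji et al. (2023) obtain rates under conditions on the mass of the low-density region. Our upper bounds follow this line of argument, with the normalized leaf volume in place of the density.

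For purely random forests, suboptimality is known for centered and uniform trees with randomly selected coordinates (Arlot & Genuer, 2014; Klusowski, 2021). Bettinger et al. (2026) trace it to elongated cells, and they attribute the weak deviation bounds of Mondrian trees to occasional small cells. The obstruction studied here is deterministic, and it affects a forest that is optimal without the margin condition. We know of no earlier lower bound that separates this forest from the fast rate.

Table 1: **Optimally tuned rates $n^{-s(1+\gamma)/(2s+d+\rho s\gamma)}$ for $0<s\gamma\le1$.**

| Basis | Number of trees | Lower bound holds with | Upper bound holds with |
|---|---|---|---|
| Coordinate axes | any | – | $\rho=0$ |
| Any oblique, $d=2$ | fixed | $\rho=\log_32$ | $\rho=\log_32$ |
| Diagonals, $d=2$ | any | $\rho=\log_32$ | $\rho=\log_32$ |
| Generic | fixed | $\rho=1-2^{1-d}$ | $\rho=1$ |
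| Hadamard | any | some $\rho>1/2$ | $\rho=1$ |
| Any oblique | any | some $\rho>0$ | $\rho=1$ |

The lower bounds require Assumption 3.4. Our contributions are as follows:

- **Leaf volumes.** Every oblique basis produces a polynomial lower tail of leaf volumes. We determine its exponent exactly in the plane, and up to an exponentially small error for generic bases in higher dimension.
- **Lower bounds for all tuning parameters.** We convert these tails into excess risk bounds that hold at every depth and ridge parameter. Two of the bounds also hold for every number of trees, although different trees put their small leaves in different places.
- **Upper bounds and a repair.** We improve the rate (1) for every basis by retuning the depth, and match the planar lower bound up to constants. Dyadic thresholds recover the fast rate when $s\gamma\le1$.

### 1.1 Notation

For a measurable set $A$, $|A|$ is its volume; for an index set, it is the cardinality. The constants $c,C>0$ and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the basis and on the fixed model and sampling parameters. They never depend on the sample size $n$, the depth $p$, the ridge parameter $\lambda$ or the number of trees $M$. We put $h=2^{-p/d}$ and $\sigma^2=2^p/n$. In geometric arguments, cells are identified with their closures.

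## 2 CYCLIC FORESTS WITH MIDPOINT CUTS

We recall the estimator of Anonymous (2027) in the configuration for which it is known to be minimax optimal. Let $d\ge2$, and let $B$ be an invertible $d\times d$ matrix with unit rows $\mathbf b_1^\top,\dots,\mathbf b_d^\top$.

Each tree independently draws a uniform permutation $T$ of the directions and a uniform subsample $I$ of prescribed size $|I|\asymp n$. Starting from $[0,1]^d$, it uses the directions cyclically in the order $T$, down to depth $p$. A cell $A$ is cut in direction $\mathbf b_j$ at the midpoint of the interval $\{\mathbf b_j^\top\mathbf x:\mathbf x\in A\}$.

Write $s=\kappa+\beta$ with $\kappa\in\mathbb N_0$ and $\beta\in(0,1]$. On a leaf $A$, let $\boldsymbol\phi_A$ be a basis of the polynomials of degree at most $\kappa$ that is orthonormal under $\mathrm{Unif}(A)$ and has first element $1$. Let $I_A=\{i\in I:\mathbf X_i\in A\}$ and $J=\mathrm{diag}(0,1,\dots,1)$. The *fit* to responses $Z_i$ is $\boldsymbol\phi_A^\top\widehat{\boldsymbol\omega}$, where $\widehat{\boldsymbol\omega}$ minimizes

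$$\frac1{|I_A|}\sum_{i\in I_A}\big(Z_i-\boldsymbol\phi_A(\mathbf X_i)^\top\boldsymbol\omega\big)^2+\lambda\,\boldsymbol\omega^\top J\boldsymbol\omega .$$

The tree predicts the class $j\in\{1,\dots,\tau\}$ whose indicator $\mathbf 1\{Y_i=j\}$ has the largest fit. The original definition also rescales the fits by a common positive factor, which does not affect the prediction. An empty leaf predicts the most frequent class in $I$. The forest $\widehat g_M$ takes the plurality vote of $M$ trees. All ties go to the smallest label.

Fix $s,\gamma>0$. Let $\mathcal P$ be the class of distributions with $\mathbf X\sim\mathrm{Unif}([0,1]^d)$ whose class probabilities $\eta_j$ satisfy two conditions. First, their derivatives of order at most $\kappa$ are bounded by $L$, and those of order $\kappa$ are $\beta$-Hölder with constant $L$. Second, the two largest probabilities satisfy

$$\mathbb P\{\eta_{(1)}(\mathbf X)-\eta_{(2)}(\mathbf X)\le u\}\le C_{\rm margin}u^\gamma,\qquad u>0.$$

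With $R$ the misclassification risk and $g^*$ a Bayes classifier, we study

$$\mathcal R_n(p,\lambda,M)=\sup_{P\in\mathcal P}\mathbb E[R(\widehat g_M)-R(g^*)].$$

Let $k$ be the largest number of nonzero entries in a row of $B^{-1}$. Then $k=1$ exactly when the directions are the coordinate axes, up to order and sign. We call the basis *oblique* if $k\ge2$ and *generic* if $k=d$. A uniformly random orthonormal basis is almost surely generic.

## 3 THEORETICAL ANALYSIS

All our bounds are expressed through the function

$$\Psi_\rho(n,p)=\Big(2^{-ps/d}+\min\{1,2^p/n\}^{\frac1{2+\rho\gamma}}\Big)^{1+\gamma},\qquad0\le\rho\le1.$$

Let $p_0$ be the depth prescribed by Anonymous (2027), for which $2^{p_0}\asymp n^{d/(2s+d)}$. Then

$$\Psi_\rho(n,p_0)\asymp n^{-\frac{2s(1+\gamma)}{(2s+d)(2+\rho\gamma)}},\qquad\min_p\Psi_\rho(n,p)\asymp n^{-\frac{s(1+\gamma)}{2s+d+\rho s\gamma}}. \tag{2}$$

The bound (1) is $\Psi_1(n,p_0)$, and the fast rate corresponds to $\rho=0$.

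### 3.1 Bounds on Leaf Volumes

For a cell $A$ at depth $l$, put $V(A)=2^l|A|$. Let $V_p(\mathbf x)$ be this quantity for the leaf containing $\mathbf x$. For $k\ge2$, let $z_k>2$ and $\rho_k$ be defined by

$$1+z_k+\dots+z_k^{k-1}=2^k,\qquad\rho_k=1/\log_2z_k .$$

Thus $\rho_2=\log_32\approx0.631$, $\rho_3\approx0.883$ and $\rho_4\approx0.961$. At $z=2$, the polynomial $1+z+\dots+z^{k-1}$ equals $2^k-1$, and its derivative is at least $2^{k-1}$ when $k\ge3$. Hence $z_k\le2+2^{1-k}$ for $k\ge3$, and

$$1-2^{1-k}\le\rho_k<1\qquad\text{for all }k\ge2. \tag{3}$$

**Lemma 3.1.** *For every permutation $T$, the following hold.*

(a) *$\mathbb P\{V_p(\mathbf X)\le\epsilon\}\le\epsilon$ for all $p$ and $\epsilon>0$. If $k=1$, then $V_p\equiv1$.*

(b) *If $d=2$, then $\mathbb P\{V_p(\mathbf X)\le\epsilon\}\lesssim\epsilon^{\log_23}$ for all $p$ and $\epsilon>0$.*

(c) *If $k\ge2$, then $\mathbb P\{V_p(\mathbf X)\le\epsilon\}\gtrsim\epsilon^{1/\rho_k}$ for all small $\epsilon$ and all $p\ge C\log(1/\epsilon)$.*

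The inequality in (a) holds for any partition into $2^p$ cells. By (c) and (3), a generic basis in high dimension has almost the worst tail exponent that a partition can have.

### 3.2 Upper Bounds

**Theorem 3.2.** *Suppose that $\lambda\lesssim\sqrt{2^p/n}$. Then $\mathcal R_n(p,\lambda,M)\lesssim\Psi_\rho(n,p)$ holds with $\rho=1$ for every basis, with $\rho=\log_32$ if $d=2$, and with $\rho=0$ if $k=1$.*

By (2), a shallower tree improves on (1) by a power of $n$, even when $\rho=1$.

A change of thresholds gives a larger gain. Define the *dyadic variant* by applying the splitting rule to the smallest parallelepiped with face normals $\mathbf b_j$ that contains the cube, and then intersecting the leaves with the cube.

**Proposition 3.3.** *If $s\gamma\le1$ and $\lambda\lesssim\sqrt{2^p/n}$, the worst-case excess risk of the dyadic variant is $\lesssim\Psi_0(n,p)$ for every basis.*

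### 3.3 Lower Bounds

**Assumption 3.4.** *We have $L\ge1$, $\gamma\min\{s,1\}\le1$ and $C_{\rm margin}\ge C_*$. The constant $C_*$ depends only on $B$, $s$, $\gamma$ and the exponent $\rho$ in the bound concerned.*

The restriction on $\gamma$ allows our examples to have a decision boundary. It is automatic when $s\gamma\le1$. Each bound below holds for all sufficiently large $n$, simultaneously for all $p\ge0$, $\lambda>0$ and $M\ge1$.

**Theorem 3.5.** *Suppose that Assumption 3.4 holds, $k\ge2$ and $s\gamma\le\max\{1,k-2\}$. Then*

$$\mathcal R_n(p,\lambda,M)\gtrsim(d!)^{-M}\,\Psi_{\rho_k}(n,p).$$

For a generic basis and fixed $M$, no analysis can therefore replace the factor $2+\gamma$ in (1) by anything smaller than $2+(1-2^{1-d})\gamma$.

The factor $(d!)^{-M}$ is the probability that all trees draw one given permutation. It leaves open whether a large forest can outvote its small leaves. The next theorem limits what voting can achieve.

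**Theorem 3.6.** *Suppose that Assumption 3.4 holds. Then $\mathcal R_n(p,\lambda,M)\gtrsim\Psi_\rho(n,p)$, uniformly in $M$, in each of the following cases.*

(a) *The basis is oblique, $s\gamma\le1$, and*
$$0<\rho<\mu_k:=\frac{1-2^{1-k}}{(k-1)!}.$$

(b) *The matrix $\sqrt d\,B$ is Hadamard (entries $\pm1$ and orthogonal rows), $s\gamma\le d/2$, and*
$$0<\rho<\rho_d^{\rm H}:=\frac{d}{2\log_2\frac{2^d-1}{d-1}} .$$
*Here $\rho_d^{\rm H}>1/2$. For $d=2$, the endpoint $\rho=\rho_2^{\rm H}=\log_32$ is included.*

Combining these theorems with Theorem 3.2 and (2) gives the following.

**Corollary 3.7.** *Suppose that $s\gamma\le1$ and Assumption 3.4 holds.*

(a) *The bound $\inf_{p,\lambda,M}\mathcal R_n(p,\lambda,M)\lesssim n^{-s(1+\gamma)/(2s+d)}$ holds if and only if the directions are the coordinate axes.*

(b) *For $d=2$, every oblique basis and every fixed $M$,*
$$\inf_{p,\lambda}\mathcal R_n(p,\lambda,M)\asymp n^{-\frac{s(1+\gamma)}{2s+2+s\gamma\log_32}},$$
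*where the lower constant may depend on $M$. For the diagonal basis, the same rate holds with the infimum taken also over $M$.*

For instance, take $d=2$ and $s=\gamma=1$. The bound (1) is $n^{-1/3}$, and the axis-aligned forest achieves $n^{-1/2}$. For the diagonal forest, the true rate is about $n^{-0.380}$ at depth $p_0$ and about $n^{-0.432}$ at the best depth.

## 4 DISCUSSION

Recomputing the projection interval at every node can only shrink a cell's bounding box, so it looks harmless in an analysis based on diameters. Under a margin condition it costs a power of $n$. Proposition 3.3 shows that this step is responsible for the whole loss when $s\gamma\le1$.

Our bounds are asymptotic and worst-case. They say nothing about trees that complete less than one cycle, or about bases selected from the data. Two gaps remain. For fixed $M$ and $d\ge3$, we only locate $\rho$ in $[\rho_k,1]$. For unbounded $M$, we know the exact exponent only for the diagonal basis of the square.

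## REFERENCES

Anonymous. Minimax-optimal multiclass classification with cyclic oblique forests. Submitted to ICLR, 2027.

S. Arlot and R. Genuer. Analysis of purely random forests bias. arXiv:1407.3939, 2014.

J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35(2):608–633, 2007.

J. Bettinger, F. Portier, and A. Saumard. Pointwise convergence of purely random partition estimators: from random trees to prototype rules. arXiv:2608.08360, 2026.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8(3):233–248, 2001.

B. C. Csáji, L. Györfi, A. Tamás, and H. Walk. On rate-optimal partitioning classification from observable and from privatised data. arXiv:2312.14889, 2023.

S. Gadat, T. Klein, and C. Marteau. Classification in general finite dimensional spaces with the $k$-nearest neighbor rule. *Annals of Statistics*, 44(3), 2016.

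J. M. Holte. Carries, combinatorics, and an amazing matrix. *American Mathematical Monthly*, 104(2), 1997.

J. Klusowski. Sharp analysis of a simple model for random forests. In *AISTATS*, 2021.

M. Kohler and A. Krzyżak. On the rate of convergence of local averaging plug-in classification rules under a margin condition. *IEEE Transactions on Information Theory*, 53(5), 2007.

E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

## A APPENDIX

### A.1 Auxiliary Lemmas

We use coordinates $\mathbf y=B\mathbf x$, in which all cuts are axis-parallel. Translating, rescaling or reflecting a coordinate $y_j$ commutes with midpoint cuts. A *box* is a product of intervals in these coordinates. For a cell $A$ at depth $l$, let $\square A$ be its smallest enclosing box and put $\overline V(A)=2^l|\square A|$. Volumes are normalized so that the root has volume one.

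**Lemma A.1.**

(a) *A descendant $j$ levels below $A$ has diameter $\lesssim2^{-j/d}\operatorname{diam}A$. In particular, leaves have diameter $\lesssim h$.*

(b) *Each child contains a copy of its parent scaled by $1/2$.*

(c) *We have $V\le\overline V$, and $\overline V$ is nonincreasing along every path.*

(d) *Every cell that comes within distance $1/4$ of the center of the cube has $V\gtrsim1$.*

**Lemma A.2.** *Fix a tree and a leaf $A$. Let $Z\in[-1,1]$ be a function of $Y$, with regression function $m$ and fit $\widehat m$. Let $q=\boldsymbol\phi_A^\top\boldsymbol\omega$ with $\|\boldsymbol\omega\|_2\le1$, and put*
$$\mathrm{err}=|A|^{-1}\int_A|m-q|+\lambda\|J\boldsymbol\omega\|_2 .$$
*There is $C_1=C_1(\kappa,d)$ such that, whenever $C_1\,\mathrm{err}\le u\le1$,*
$$\mathbb P\Big\{I_A=\varnothing\ \text{ or }\ \sup_A|\widehat m-q|\ge u\Big\}\le Ce^{-cn|A|u^2}.$$

For the remaining lemmas, let $k\ge2$. After relabeling and rescaling, we may assume that $x_1=\mathrm{const}-(y_1+\dots+y_k)$. We call the directions $1,\dots,k$ *active*. Let $F$ be the facet $\{x_1=0\}$ of the cube, and let $\Sigma=\{\mathbf y\in[0,1]^k:\sum_jy_j\le1\}$.

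A *corner* is a cell that becomes $\Sigma\times[0,1]^{d-k}$ after translating and rescaling the coordinates, and whose slanted face lies in $F$. Inside a corner we always use these normalized coordinates.

Consider dyadic cubes $[0,1]^k=Q_0\supset Q_1\supset\cdots$, where $Q_i$ has side $2^{-i}$ and its interior meets $\{\sum_jy_j=1\}$. Let $\mathbf e_i\in\{0,1\}^k$ be the position of $Q_i$ in $Q_{i-1}$. The set $Q_i\cap\Sigma$ is a translate of

$$2^{-i}\Big\{\mathbf y\in[0,1]^k:\sum_jy_j\le\ell_i\Big\},\qquad\ell_0=1,\quad\ell_i=2\ell_{i-1}-\|\mathbf e_i\|_1\in\{1,\dots,k-1\}.$$

This is the recursion for carries in binary addition (Holte, 1997).

**Lemma A.3.** *Fix a permutation $T$.*

(a) *Every nonempty relatively open subset of $F$ contains the slanted face of an arbitrarily small corner.*

(b) *Below a corner $K$ of depth $l_K$, the active part of the cell passes from $Q_{i-1}\cap\Sigma$ to $Q_i\cap\Sigma$ in $k-D_i$ active cuts. Here $D_i=0$ if $\ell_i\ge2$. If $\ell_i=1$, then $D_i$ is the number of trailing zeros of $\mathbf e_i$, read in the order in which the active directions next occur. With $S_m^T=D_1+\dots+D_m$,*
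$$V_p\le\overline V(K)\,2^{-S_m^T}\quad\text{a.e. on }(Q_m\cap\Sigma)\times[0,1]^{d-k},\quad\text{for }p\ge l_K+md. \tag{4}$$

(c) *If the cubes $Q_i$ are those containing a uniform point of the slanted face of $\Sigma$, then $S_m^T/m\to\mu_k$ almost surely.*

Let $a_0\in(0,1/8]$ be a small constant depending only on $(d,s,\gamma)$. It is fixed in the proof of Lemma A.5.

**Definition A.4.** Let $\mathcal T$ be a nonempty set of permutations and $\rho>0$. The pair $(\mathcal T,\rho)$ is *admissible* if there is $C_0\ge1$ with the following property. For every small $t>0$, some compact set $G\subset[0,1]^d\cap\{x_1\le a_0\}$ satisfies:

(i) $|G|\ge t^\gamma/C_0$;

(ii) $|\{\mathbf x\in[0,1]^d:\operatorname{dist}(\mathbf x,G)\le r\}|\le C_0(t^\gamma+r^{s\gamma})$ for all $r>0$;

(iii) $V_p\le C_0t^{\rho\gamma}$ a.e. on $G$, for all $T\in\mathcal T$ and all $p$ with $h^s\le t/C_0$.

**Lemma A.5.** *Suppose that Assumption 3.4 holds, $s\gamma\le d$ and $(\mathcal T,\rho)$ is admissible. Then, for large $n$ and all $p,\lambda,M$,*
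$$\mathcal R_n(p,\lambda,M)\gtrsim(|\mathcal T|/d!)^M\,\Psi_\rho(n,p).$$

A word $w=(w_1,\dots,w_m)\in\{1,\dots,k\}^m$ specifies cubes $Q_i$ by taking $\mathbf e_i$ to be the $w_i$-th unit vector. Then every $\ell_i$ equals one, and $K_w=(Q_m\cap\Sigma)\times[0,1]^{d-k}$ has volume $2^{-km}|K|$.

Let $w_0$ be the last active direction cut before $K$ is reached. Let $\delta_T(i,j)\in\{1,\dots,k\}$ be the number of steps from $i$ to the next occurrence of $j$ in the cyclic order of active directions. By Lemma A.3(b),

$$D_i=k-\delta_T(w_{i-1},w_i). \tag{5}$$

The next lemma uses the classical exponential change of measure for random walks.

**Lemma A.6.** *Let $K\subset\{x_1\le a_0\}$ be a corner for every $T\in\mathcal T$, with a common $w_0$. Let $z>1$ and $g:\{1,\dots,k\}^2\to[0,k]$ be such that $2^{-k}z^{g(i,j)}$ is a transition matrix. Run this Markov chain from $w_0$ and put $S_m=\sum_{i\le m}g(w_{i-1},w_i)$. Suppose that, for some $\zeta\in(0,1]$ and $C<\infty$, with positive probability*

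$$z^{S_m}\ge2^{s\gamma m}/C\quad\text{and}\quad S_m^T\ge\zeta S_m-C\qquad\text{for all }m\ge0,\ T\in\mathcal T. \tag{6}$$

*Then $(\mathcal T,\zeta/\log_2z)$ is admissible.*

### A.2 Proofs of the Main Results

*Proof of Lemma 3.1.* For (a), there are $2^p$ leaves, and each leaf with $V\le\epsilon$ has volume at most $\epsilon2^{-p}$. If $k=1$, all cells are boxes and are bisected exactly. Part (c) follows from properties (i) and (iii) of the admissible pair constructed in the proof of Theorem 3.5, with $s=\gamma=1$.

For (b), put $\theta=\log_23$ and give each cell the weight $W(A)=|A|V(A)^{-\theta}$. We claim that

$$\sum_{A\in\mathcal A}W(A)\le C\quad\text{for every family }\mathcal A\text{ of non-overlapping cells that are not boxes.} \tag{7}$$

Assume (7), and suppose that $V_p(\mathbf x)\le\epsilon<1$. Consider the parent of the first cell on the path to $\mathbf x$ with $V\le\epsilon$. This parent is not a box, and it has $V\le2\epsilon$ by Lemma A.1(b). Applying (7) to the maximal such parents bounds their total volume by $C(2\epsilon)^\theta$, which proves (b).

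It remains to prove (7). A child with volume fraction $r$ has weight ratio $r^{1-\theta}/3$. This equals $1/2$ at $r=1/2$ and $3/4$ at $r=1/4$. Since $r\ge1/4$, a cell at depth $l$ has weight at most $(3/4)^l$.

Call an edge *slanted* if it is not axis-parallel in the coordinates $\mathbf y$. Such an edge lies on a side of the root. From some fixed depth $l_0$ on, no cell meets two opposite sides, so no cell has more than two slanted edges.

*Step 1: two slanted edges.* Fix such a cell at depth $l_0$, and let $\mathbf v$ be the common vertex of the two sides involved. Consider two distinct descendants at depth $l$ that both have two slanted edges. Let $A$ be their last common ancestor.

Both children of $A$ have an edge on each of the two sides. Hence the cut of $A$ crosses these sides at points $\mathbf p_0,\mathbf q_0\ne\mathbf v$, and one child lies in the triangle $\mathbf v\mathbf p_0\mathbf q_0$. By Lemma A.1(b),

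$$\operatorname{diam}A\le2(\|\mathbf p_0-\mathbf v\|+\|\mathbf q_0-\mathbf v\|).$$

The descendant in the other child contains points $\mathbf p,\mathbf q$ on the two sides beyond $\mathbf p_0,\mathbf q_0$. Since the angle at $\mathbf v$ is fixed, its diameter is at least

$$\|\mathbf p-\mathbf q\|\gtrsim\|\mathbf p-\mathbf v\|+\|\mathbf q-\mathbf v\|\ge\tfrac12\operatorname{diam}A .$$

By Lemma A.1(a), $A$ is therefore only a bounded number of levels above depth $l$. It follows that each depth has $O(1)$ cells with two slanted edges. Their total weight over all depths is finite.

*Step 2: one slanted edge.* After rescaling and reflection, such a cell has the form

$$(a_1,a_2;\ell)=\{0\le y_1\le a_1,\ 0\le y_2\le a_2,\ y_1+y_2\le\ell\},\qquad\max\{a_1,a_2\}\le\ell<a_1+a_2 .$$

It fills at least half of its enclosing box. We may therefore replace $W$ by the comparable weight $|\square A|\,\overline V(A)^{-\theta}$. A cut in $y_1$ gives two children:

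- the lower child $(a_1/2,a_2;\ell)$, with weight ratio $1/2$;
- the upper child $(a_1/2,\min\{a_2,\ell'\};\ell')$, where $\ell'=\ell-a_1/2$, with ratio at most $3/4$.

Call the cut *simple* if $a_1/2+a_2\le\ell$, and define this symmetrically for cuts in $y_2$. After a simple cut, the lower child is a box and the upper child has ratio $1/2$.

Call a cell with one slanted edge *transient* if neither it nor an ancestor is a triangle $(\ell,\ell;\ell)$. We claim that the transient grandchildren of a transient cell carry at most $5/8$ of its weight.

If the first cut is simple, they carry at most $\frac12(\frac12+\frac34)=\frac58$. Suppose it is not. The next cut of the lower child is simple, because $a_1/2+a_2/2\le\ell$, so this child contributes at most $\frac12\cdot\frac12$. The upper child is $(a_1/2,\ell';\ell')$. If $a_1\le\ell'$, its next cut is simple. If $a_1>\ell'$, its upper child is a triangle. In both cases it contributes at most $\frac34\cdot\frac12$. The total is again at most $5/8$.

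By Step 1 and a geometric series, the transient cells have finite total weight. So do the triangles that have no triangle of this form as an ancestor.

*Step 3: triangles.* The children of a triangle are a triangle with ratio $3/4$ and a trapezoid with ratio $1/2$. The children of that trapezoid are a box and a triangle with ratio $1/2$. If trapezoids count at half weight and boxes at zero weight, every cut conserves weight. Thus a non-overlapping family of non-box cells inside a triangle has at most twice the weight of that triangle. Together with Steps 1 and 2, this proves (7). □

*Proof of Theorem 3.2.* We may assume $\sigma\le1$. The winning class receives at least $M/\tau$ votes, so the excess risk of the forest is at most $\tau$ times the average excess risk of its trees (Anonymous, 2027, eq. (23)). It suffices to treat one fixed tree.

Put $t=C_2(h^s+\sigma^{2/(2+\rho\gamma)})$ with $C_2$ large, and let $\Delta_j=\eta_{(1)}-\eta_j$. On a leaf $A$, let $q_j$ be the $L_2$ projection of $\eta_j$ onto the polynomials of degree at most $\kappa$. Its coefficient vector has norm at most one. By (9) below, this projection is a bounded operator in the supremum norm. Taylor's theorem therefore gives $\sup_A|\eta_j-q_j|\lesssim h^s$.

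Suppose that $\Delta_j(\mathbf x)>t$ and the tree predicts $j$ at $\mathbf x$. Then the leaf is empty, or some class has a fit that deviates from its projection by at least $\Delta_j(\mathbf x)/4$. Since $\lambda\lesssim\sigma\le t/C_2$, Lemma A.2 bounds the probability of this by $C\exp(-cV_p(\mathbf x)\Delta_j(\mathbf x)^2/\sigma^2)$.

Predictions with $0<\Delta_j\le t$ contribute at most $C_{\rm margin}t^{1+\gamma}$. Hence the expected excess risk is at most a constant times

$$t^{1+\gamma}+\sum_{j=1}^\tau\sum_{i\ge0}2^it\int\mathbf 1\{2^it<\Delta_j\le2^{i+1}t\}\,e^{-c4^iV_pt^2/\sigma^2}\,d\mathbf x. \tag{8}$$

If $k=1$, then $V_p=1$ and $t\ge\sigma$. The integral is then $\lesssim(2^it)^\gamma e^{-c4^i}$, and (8) is $\lesssim t^{1+\gamma}$.

In the other two cases, Lemma 3.1 gives $\mathbb P\{V_p\le\epsilon\}\lesssim\epsilon^{1/\rho}$. Hence $\mathbb Ee^{-vV_p}\lesssim v^{-1/\rho}$ for $v>0$. Since $2/\rho\ge2$, the double sum in (8) is $\lesssim t(\sigma/t)^{2/\rho}\le t^{1+\gamma}$. □

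*Proof of Proposition 3.3.* The leaves are convex with diameter $\lesssim h$, so the preceding argument applies with $t=C_2(h^s+\sigma)$. Leaves that are whole boxes have $V\asymp1$ and contribute $O(t^{1+\gamma})$.

There are $O(2^ph)$ other leaves, each of volume $O(2^{-p})$. On these, the predictions with $\Delta_j>t$ contribute at most

$$C\sum_A|A|\sup_{u>0}ue^{-cn|A|u^2}\lesssim\sum_A\sqrt{|A|/n}\lesssim h\sigma\le h^{s\gamma}\sigma\le t^{1+\gamma}.\qquad\square$$

*Proof of Theorem 3.5.* Fix $T$, and take a corner $K\subset\{x_1\le a_0\}$ from Lemma A.3(a). We apply Lemma A.6 with $\mathcal T=\{T\}$, $z=z_k$, $g=k-\delta_T$ and $\zeta=1$.

The equation defining $z_k$ says that $2^{-k}z^{g(i,j)}$ is a transition matrix. By (5), $S_m=S_m^T$. The steps $\delta_T(w_{i-1},w_i)$ are i.i.d., with probabilities proportional to $z_k^{-j}$ for $j=1,\dots,k$. Their mean is less than $2$ because $z_k>2$.

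Thus $S_m/m$ converges almost surely to a constant $\bar D>k-2$. For $k=2$ we have $\bar D=3/4$, and $\frac34\log_23>1$. In all cases,

$$\bar D\log_2z_k>\max\{1,k-2\}\ge s\gamma .$$

Hence (6) holds with positive probability for a large enough $C$, and $(\{T\},\rho_k)$ is admissible. Lemma A.5 completes the proof. □

*Proof of Theorem 3.6.* Let $\mathcal T$ be the set of all permutations. By Lemma A.5, it suffices to show that $(\mathcal T,\rho)$ is admissible.

(a) Apply Lemma A.3(a) to the permutations one after another, each time inside the slanted face just obtained. This gives corners $K_T$ and a closed $(d-1)$-dimensional ball $F_0$ in the relative interior of all their slanted faces.

Choose $\zeta<1$ with $\zeta\mu_k>\rho$, and put $m=\lfloor\zeta\gamma\log_2(1/t)\rfloor$. Let $\boldsymbol\xi$ be uniform on $F_0$. As $t\to0$, the following hold for all $T$ with probability tending to one.

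- The cubes of $K_T$ determined by $\boldsymbol\xi$ satisfy $2^{-S_m^T}\le t^{\rho\gamma}$. This follows from Lemma A.3(c).
- The inward normal segment of length $t^\gamma$ at $\boldsymbol\xi$ stays in the set $(Q_m\cap\Sigma)\times[0,1]^{d-k}$ of $K_T$ that contains $\boldsymbol\xi$. Indeed, it stays in $K_T$ for small $t$. Each active $y_j$ is a nonconstant affine function on $F$, so the segment crosses the dyadic grid of level $m$ with probability $O(2^mt^\gamma)=o(1)$.

Let $G$ be a compact subset of the union of the segments with both properties, chosen so that $|G|\gtrsim t^\gamma$. Then (i) holds. Property (ii) holds because $G\subset\{x_1\le t^\gamma\}$ and $s\gamma\le1$.

If $h^s\le t/C_0$, then $h\le C_0^{-1/s}t^\gamma\le C_0^{-1/s}2^{-m}$. For large $C_0$, this gives $p\ge l_{K_T}+md$ for every $T$. Now (4) gives (iii).

(b) Write $H=\sqrt d\,B$, so that $k=d$. Changing the signs of rows, we may assume that the first column of $H$ is $-\mathbf 1$. In the coordinates $\mathbf y=H(2\mathbf x-\mathbf 1)/d$, the cube is $\{\|H^\top\mathbf y\|_\infty\le1\}$, and $2x_1=1-\sum_jy_j$. This set contains the unit $\ell_1$ ball and is contained in $[-1,1]^d$.

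Follow the upper child through the first $d$ cuts. At each step the cell contains both signed unit vectors of every direction not yet cut, so the threshold is $0$. The resulting cell is $\Sigma$ for every $T$. Descending along a fixed, sufficiently long word gives a common corner in $\{x_1\le a_0\}$ with a common $w_0$.

Take $g(i,j)=\frac d2\mathbf 1\{i\ne j\}$ and $z^{d/2}=(2^d-1)/(d-1)$. The chain stays in place with probability $2^{-d}$, and otherwise moves to a uniformly chosen other letter. For every $T$, the steps $\delta_T(w_{i-1},w_i)$ are therefore i.i.d. They equal $d$ with probability $2^{-d}$ and are otherwise uniform on $\{1,\dots,d-1\}$.

By (5), $S_m/m$ and all the $S_m^T/m$ converge almost surely to the same limit $\bar D=\frac d2(1-2^{-d})$. Moreover,

$$\bar D\log_2z=(1-2^{-d})\log_2\frac{2^d-1}{d-1}>\frac d2\ge s\gamma .$$

For $d=2$ and $d=4$, the left side exceeds $1.18$ and $2.17$, respectively. Every other Hadamard order is at least $8$, and then the logarithm is at least $d-\log_2d\ge5d/8$.

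Thus (6) holds with positive probability for every $\zeta<1$, and Lemma A.6 gives $\rho=\zeta\rho_d^{\rm H}$. For $d=2$ we have $S_m^T=S_m$, so $\zeta=1$ is allowed. □

### A.3 Proofs of the Auxiliary Lemmas

*Proof of Lemma A.1.* A cut halves the width in its own direction and increases no other width. This gives (a) and (c). For (b), contract the parent by $1/2$ toward a point where the cut coordinate is extremal, and use convexity.

For (d), fix a depth at which all diameters are below $1/4$. A cell of that depth within distance $1/4$ of the center avoids the boundary of the cube. It is therefore a box, and its descendants have the same value of $V$. Only finitely many cells occur up to that depth. □

*Proof of Lemma A.2.* We use two facts from Anonymous (2027, Lemmas A.2 and A.5), valid for every convex body $A$. They follow from the Carbery & Wright (2001) inequality and the matrix Chernoff bound. With $\widehat G$ the empirical Gram matrix of $\boldsymbol\phi_A$, and with constants depending only on $(\kappa,d)$,

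$$\sup_A\|\boldsymbol\phi_A\|_2\le C,\qquad\mathbb P\{\lambda_{\min}(\widehat G)<1/2\mid|I_A|=N\}\le Ce^{-cN}. \tag{9}$$

Condition on $|I_A|=N\ge1$. The normal equations give

$$\widehat{\boldsymbol\omega}-\boldsymbol\omega=(\widehat G+\lambda J)^{-1}(\bar{\mathbf v}-\lambda J\boldsymbol\omega),\qquad\bar{\mathbf v}=\frac1N\sum_{i\in I_A}\boldsymbol\phi_A(\mathbf X_i)\big(Z_i-q(\mathbf X_i)\big).$$

The summands are i.i.d. and bounded, and their mean has norm at most $C|A|^{-1}\int_A|m-q|$. When $\lambda_{\min}(\widehat G)\ge1/2$, it follows that

$$\sup_A|\widehat m-q|\le C(\|\bar{\mathbf v}-\mathbb E\bar{\mathbf v}\|_2+\mathrm{err}).$$

Hoeffding's inequality and (9) bound the conditional failure probability by $Ce^{-cNu^2}$. This bound also covers $N=0$. Averaging over $N\sim\mathrm{Bin}(|I|,|A|)$ proves the claim. □

*Proof of Lemma A.3.* (a) At a large depth, some cell meets $F$ in a set of positive area inside the given open set and meets no other facet. After translation, it is the product of a box in the inactive coordinates with

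$$\Big\{0\le y_j\le a_j\ (j\le k),\ \sum_{j\le k}y_j\le\ell\Big\},\qquad\max_ja_j\le\ell<\sum_ja_j .$$

Always follow the upper child. A cut in an active direction $j$ gives

$$\ell'=\ell-a_j/2,\qquad a_j'=a_j/2,\qquad a_i'=\min\{a_i,\ell'\}\quad(i\ne j).$$

Call $i$ *full* if $a_i=\ell$. By these formulas, a full direction stays full.

If no direction ever became full, $\sum_ja_j-\ell$ would remain a positive constant while all widths tend to zero. So some direction becomes full, and from then on each of its cuts halves $\ell$.

Suppose that another direction $j$ never becomes full. Over a cycle beginning with the cut in $j$, the width $a_j$ is exactly halved, and $\ell$ is replaced by at most $(\ell-a_j/2)/2$. Thus $\ell/a_j$ falls by at least $1/2$ per cycle, contradicting $\ell/a_j\ge1$. Eventually all active directions are full, and the cell is a corner.

(b) Inactive cuts do not affect the active part. In units of $2^{-i}$, the set $Q_{i-1}\cap\Sigma$ is $\{\mathbf y\in[0,2]^k:\sum_jy_j\le2\ell_{i-1}\}$. As long as the bound on the sum is at least $2$, every uncut direction has width $2$ and is cut at $1$. Taking an upper child lowers that bound by one, after translation.

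If $\ell_i\ge2$, we therefore reach $Q_i\cap\Sigma$ after $k$ cuts. If $\ell_i=1$, the bound reaches $1$ at the last nonzero digit of $\mathbf e_i$. At that moment the cell is already the simplex $Q_i\cap\Sigma$.

After at most $md$ cuts in all, $km-S_m^T$ active cuts have multiplied the volume of the enclosing box by $2^{-km}$. Inactive cuts leave $\overline V$ unchanged. Hence $\overline V$ has been multiplied by $2^{-S_m^T}$, and Lemma A.1(c) gives (4).

(c) Let $\boldsymbol\xi$ be the uniform point. Define $\widetilde D_i$ like $D_i$, but always read $\mathbf e_i$ in the order $1,\dots,k$. Given $Q_{i-1}$, the order of the next cuts is determined, and the law of $\mathbf e_i$ is invariant under permutations of coordinates. So $D_i-\widetilde D_i$ is a bounded martingale difference sequence, and its averages tend to zero almost surely.

Let $\Gamma=\{\boldsymbol\xi\in(\mathbb R/\mathbb Z)^k:\sum_j\xi_j=0\}$. This is a torus of dimension $k-1$, on which doubling is ergodic. The slanted face of $\Sigma$ corresponds to the set $\Gamma_1\subset\Gamma$ where the fractional parts sum to one. Its Haar measure is $1/(k-1)!$.

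Since $\ell_i$ is the sum of the fractional parts of $2^i\boldsymbol\xi$, we have $\widetilde D_i=f(2^{i-1}\boldsymbol\xi)$. Here $f(\boldsymbol\xi)$ is $\mathbf 1\{2\boldsymbol\xi\in\Gamma_1\}$ times the number of trailing zeros in the vector of first binary digits of $\boldsymbol\xi$.

Under Haar measure, given the value of $2\boldsymbol\xi\in\Gamma_1$, this digit vector is uniform over the $2^{k-1}$ vectors of odd weight. It has at least $j$ trailing zeros with probability $2^{-j}$ for $1\le j<k$. Therefore

$$\int_\Gamma f=\frac1{(k-1)!}\sum_{j=1}^{k-1}2^{-j}=\mu_k ,$$

and Birkhoff's theorem completes the proof. □

*Proof of Lemma A.5.* We use distributions with $\eta_2=(1+\Delta)/2$, $\eta_1=(1-\Delta)/2$ and all other class probabilities zero. Put $Z=\mathbf 1\{Y=2\}-\mathbf 1\{Y=1\}$. The fit is linear in the responses and reproduces constants. Thus a nonempty leaf votes for class 2 where the fit to $Z$ is positive, and for class 1 elsewhere.

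We need two auxiliary functions. For a nonempty closed set $G$, the regularized distance of Stein (1970, Chapter VI, Theorem 2) is smooth off $G$ and comparable to $\operatorname{dist}(\cdot,G)$. Its derivatives of order $j$ are $O(\operatorname{dist}(\cdot,G)^{1-j})$, with constants independent of $G$.

Let $f_G$ be its $s$-th power, extended by zero on $G$. Then $f_G\asymp\operatorname{dist}(\cdot,G)^s$, and its derivatives of order $j$ are $O(\operatorname{dist}(\cdot,G)^{s-j})$. If $G$ meets the cube, $f_G$ therefore has uniformly bounded Hölder norm of order $s$ there. To check this, use the mean value theorem for two points whose separation is less than half their larger distance to $G$, and the size bound otherwise.

Also let $\varphi(v)=\operatorname{sign}(v)|v|^{\min\{1,1/\gamma\}}$. It is Hölder of order $s$ on bounded intervals, because $\gamma\min\{s,1\}\le1$. For $u\le1$, it satisfies $|\{|\varphi|\le u\}|\le2u^\gamma$.

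Set $t=c_1\min\{1,\sigma^2\}^{1/(2+\rho\gamma)}$, with $c_1$ a small constant.

*Case 1: $h^s\le t/C_0$.* Here $\Psi_\rho\asymp t^{1+\gamma}$. Also $h^{2s+d+\rho s\gamma}\le1/n$, so $h\to0$ uniformly. Take $G$ from Definition A.4 and set

$$\Delta(\mathbf x)=\varepsilon\,\varphi(2a_0-x_1)\,\big(t+f_G(\mathbf x)\big).$$

For a small constant $\varepsilon$, the Hölder condition holds.

On $\{x_1\le3a_0/2\}$ we have $|\Delta|\gtrsim t+\operatorname{dist}(\cdot,G)^s$. In this region the set $\{|\Delta|\le u\}$ is empty unless $u\gtrsim t$, and then it has volume $O(u^\gamma)$ by (ii). Elsewhere $|\Delta|\gtrsim|\varphi(2a_0-x_1)|$. So the margin condition holds when $C_*$ is large.

The positive part of $\Delta$ has integral at most $C\varepsilon a_0$, while $\Delta\le-c\varepsilon$ on $\{x_1\ge1/2\}$. These two constants depend only on $(d,s,\gamma)$. We fix $a_0$ so small that $\int\Delta\le-c\varepsilon/4$.

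Condition on the randomization of all $M$ trees, on the event that all their permutations lie in $\mathcal T$. This event has probability $(|\mathcal T|/d!)^M$. Fix a point $\mathbf x\in G$ at which (iii) holds, and let $U$ be the union of its leaves over $T\in\mathcal T$. Then $|U|\lesssim t^{\rho\gamma}2^{-p}$, and $|\Delta|\lesssim t+h^s\lesssim t$ on $U$.

Among the trees whose leaf at $\mathbf x$ is nonempty, let $N$ be the number of votes for class 2 minus the number for class 1. Let $P_0$ be the distribution obtained by setting $\Delta=0$ on $U$.

Flipping all labels in $U$ preserves the law of the sample under $P_0$. It also turns every vote of these trees for class 2 into a vote for class 1. Hence $P_0^{\otimes n}\{N\le0\}\ge1/2$. Moreover, for small $c_1$,

$$D_{\rm KL}(P^{\otimes n}\,\|\,P_0^{\otimes n})\le n\int_U\Delta^2\le C\,t^{2+\rho\gamma}/\sigma^2\le Cc_1^2\le\tfrac18 .$$

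Pinsker's inequality gives $P^{\otimes n}\{N\le0\}\ge1/4$.

For the other trees, condition also on the indices and values of the observations in $U$. This determines which leaves are empty. Since $|U|\to0$, there are $o(n)$ such observations with probability $1-o(1)$. The remaining observations are i.i.d. with $\mathbb E[Z\mid\mathbf X\notin U]\le-c$.

As $|I|\asymp n$, Hoeffding's inequality shows that each empty leaf votes for class 2 with probability at most $e^{-cn}$. By Markov's inequality, more than half of them do so with probability at most $2e^{-cn}$, whatever their number.

For large $n$, the forest therefore predicts class 1 at $\mathbf x$ with probability at least $1/8$. Since $\Delta\asymp t$ on $G$, integration and (i) give excess risk $\gtrsim(|\mathcal T|/d!)^Mt^{1+\gamma}$.

*Case 2: $h^s>t/C_0$.* Put $u=h^s$, so that $\Psi_\rho\asymp u^{1+\gamma}$. For large $n$ we have $\sigma<1$, since otherwise $t=c_1$ and $h\le n^{-1/d}$. Hence $h^{2s+d+\rho s\gamma}\gtrsim1/n$, and $nh^du^2\to\infty$ uniformly.

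Let $r=u^{\gamma/d}\in[h,1]$, and let $\mathbf x_0$ be the center of the cube. Let $G'$ be the closed ball of radius $(1+C_3)r$ about $\mathbf x_0$, where $C_3h$ bounds the leaf diameters. Place balls of radius $\delta h$, with $\delta\le1/8$, at the points $\mathbf x_i$ of $\mathbf x_0+h\mathbb Z^d$ within distance $r/8$ of $\mathbf x_0$. There are $\asymp(r/h)^d$ of them.

Fix a function $\chi:[0,1]\to[-1,1]$ that equals $-1$ on $[0,1/4]$, equals $1$ on $[3/4,1]$, and equals $\varphi(\cdot-1/2)$ near $1/2$. Take it smooth and nonzero away from $1/2$. Define

$$\Delta(\mathbf x)=\begin{cases}\varepsilon u\,\chi\big(\|\mathbf x-\mathbf x_i\|_2/(\delta h)\big)&\text{on the ball at }\mathbf x_i,\\ \varepsilon\,(u+f_{G'}(\mathbf x))&\text{elsewhere.}\end{cases}$$

The Hölder condition holds for $\varepsilon=\varepsilon(\delta)$ small. Inside the small balls, $\{|\Delta|\le v\}$ has volume $\lesssim r^d(v/u)^\gamma=v^\gamma$. Outside them, this set is empty unless $v\gtrsim u$. It then has volume $\lesssim r^d+v^{d/s}\lesssim v^\gamma$ for $v\le1$. So the margin condition holds.

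A leaf that meets a small ball lies in $G'$ and meets only $O(1)$ such balls. By Lemma A.1(d), its volume is $\gtrsim h^d$. Apply Lemma A.2 with the constant polynomial $q=\varepsilon u$. Then $J\boldsymbol\omega=0$ and $\mathrm{err}\le C\delta^d\varepsilon u$, with $C$ independent of $\delta$ and $\varepsilon$. Fix $\delta$ so small that $C_1\,\mathrm{err}\le\varepsilon u$.

For every $\lambda$, each tree then votes for class 2 throughout such a leaf with probability at least $1-Ce^{-cnh^du^2}\ge3/4$. By Markov's inequality, the forest predicts class 2 at any given point of a small ball with probability at least $1/2$.

On the concentric balls of radius $\delta h/4$ we have $\Delta=-\varepsilon u$. Their total volume is $\gtrsim r^d=u^\gamma$. The excess risk is therefore $\gtrsim u^{1+\gamma}$. □

*Proof of Lemma A.6.* For a word $w$ of length $m$, let $\pi(w)$ be its probability under the chain. Then

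$$|K_w|=2^{-km}|K|=\pi(w)\,z^{-S_m}|K|. \tag{10}$$

Call a word *good* if the inequalities (6) hold for all its prefixes. Call it *stopped* if its length is the first $m$ with $z^{S_m}\ge t^{-\gamma}$. Let $G$ be the union of the sets $K_w$ over all good stopped words.

These sets do not overlap, and $z^{S_m}\asymp t^{-\gamma}$ for each of them. The total probability of the good stopped words is at least that of the event (6). Hence (10) gives $|G|\asymp t^\gamma$, which proves (i).

A good stopped word satisfies $2^{s\gamma(m-1)}\le Cz^{S_{m-1}}<Ct^{-\gamma}$, so $2^{-ms}\gtrsim t$. In particular there are finitely many such words, and $G$ is compact. For large $C_0$, the inequality $h^s\le t/C_0$ implies $p\ge l_K+md$ for every $T\in\mathcal T$. Then (4) and (6) give

$$V_p\lesssim2^{-\zeta S_m}\le t^{\gamma\zeta/\log_2z}\quad\text{a.e. on }K_w,$$

which proves (iii).

For (ii), it suffices to take $r=2^{-i}$ with $i\ge0$. The set $G$ is covered by the sets $K_w$ of two families: good stopped words of length at most $i$, and good words of length $i$. By (10) and (6), these families have total volumes $O(t^\gamma)$ and $O(2^{-s\gamma i})$, respectively. Each set in the cover is the product of a fixed box with a copy of $\Sigma$ scaled by at least $2^{-i}$. Its $r$-neighborhood therefore has volume $O(|K_w|)$. Summing proves (ii). □
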